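# The Exchange Rate of Entangled Data in Quantum Machine Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Training states entangled with a reference system can reduce the number of queries needed to learn quantum dynamics. We determine the largest possible reduction over all testing, classification and least-squares tasks on finite-dimensional channels. In our model the examples are independent and identically distributed, their outputs may be measured jointly, computation is free, and replacing one kind of data by another may triple the estimation error. For any two kinds of data, pure or mixed, we prove that the worst task for such a replacement is, up to universal constants, the discrimination of two known channels. It follows that $T$ examples of Schmidt rank $r$ can be replaced by $O(rT^2)$ unentangled examples in every one of these tasks, whatever the dimension. This is tight for maximally entangled examples and $T\ge16$. We also determine the exchange rate for every Schmidt spectrum and, for sufficiently large $r$ and $T$, under depolarizing noise. In this model, a superpolynomial query advantage requires superpolynomial Schmidt rank.**

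## INTRODUCTION

An unknown quantum process can be probed with ordinary input states or with states entangled with a reference system. Sharma et al. [1] showed that a larger Schmidt rank lowers the number of distinct states needed to learn a unitary. Wang et al. [2] counted measurement shots as well, and obtained lower bounds in which the Schmidt rank can act in either direction. They asked what happens for other tasks, including channel learning, and what happens when both the data and the measurements are entangled.

The answers so far concern particular problems. Entangled probes give an exponential advantage for Pauli channels [3]. This advantage survives a small entanglement entropy, but not a small reference system [4] or a restriction to bound entanglement [5]. For a single query, each increase of the Schmidt rank helps in some discrimination problem [6]. None of these results limits what a given amount of entanglement can achieve in an arbitrary task with many examples. One can simulate each entangled example by a signed mixture of unentangled ones [7], but the direct cost of doing so is exponential in the number of examples.

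Here we determine how many examples of one kind are needed to replace $T$ examples of another kind, in the worst case over tasks with Euclidean loss. We call this number the *exchange rate*. The main step is a comparison theorem that reduces all such tasks to the discrimination of two known channels. We then solve the two-channel problem for pure and for depolarized entangled data.

## RESULTS

A *source* is a state $\psi$ on the input system $X$ and a reference system $R$. One query to a channel $\mathcal E$ produces the example $\mathcal E(\psi):=(\mathcal E\otimes\mathrm{id}_R)(\psi)$. The reference may contain a classical label, so a finite ensemble of known training states is a source. A source has *rank at most $s$* if it is a labelled ensemble of pure states of Schmidt rank at most $s$. Unentangled data has rank one.

A *task* is a family of channels $\mathcal E_\theta$ with a bounded family of targets $f_\theta$ in a Euclidean space. Let $Q_\psi(f,\varepsilon)$ be the least $T\ge1$ such that a measurement on $\mathcal E_\theta(\psi)^{\otimes T}$ estimates $f_\theta$ within distance $\varepsilon$, with probability at least $2/3$ for every $\theta$. The exchange rate from $\psi$ to another source $\phi$ on the same input system is

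$$\Xi_{\psi\to\phi}(T)=\sup\{Q_\phi(f,3\varepsilon):\ Q_\psi(f,\varepsilon)\le T\},$$

where the supremum runs over all tasks and all $\varepsilon>0$.

The prediction error of Ref. [2] is a squared Euclidean distance between functions, so it is covered for every observable. Testing and classification are covered by assigning orthonormal targets to the classes and taking $\varepsilon=1/10$. Rounding then removes the factor three, for any finite number of classes.

Let $\Xi^{(2)}_{\psi\to\phi}(T)$ be the same supremum, restricted to the task of deciding which of two known channels is present.

**Theorem 1** (Two channels determine the exchange rate, informal). *There is a universal constant $C$ such that, for any two sources and every $T$,*

$$\Xi^{(2)}_{\psi\to\phi}(T)\le\Xi_{\psi\to\phi}(T)\le C\,\Xi^{(2)}_{\psi\to\phi}(CT).$$

Neither the dimensions nor the number of hypotheses appears. This holds even though an individual learning task can be exponentially harder than distinguishing any two of its well-separated hypotheses.

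One consequence is a dichotomy (Corollary 1). For fixed sources, either $\Xi_{\psi\to\phi}(T)=O(T^2)$, or $\psi$ distinguishes two channels that give identical examples under $\phi$.

Write $\Xi_{\psi\to s}(T)$ for the best exchange rate to a source of rank at most $s$. For a pure state $|\psi\rangle=\sum_{j=1}^r\sqrt{c_j}|jj\rangle$ with $c_1\ge\dots\ge c_r>0$, put

$$\nu(\psi)=\sum_{j\ge2}\sqrt{c_j}\le\sqrt r .$$

**Theorem 2** (Exchange rate of pure entangled data, informal). *For every entangled pure state and all $T\ge8/(\nu\sqrt{c_r})$,*

$$\Xi_{\psi\to1}(T)=\Theta\big(T+\nu^2T^2\big).$$

*The upper bound holds for all $T$, and for finite ensembles with $\nu$ replaced by its mean. In particular, every source of rank at most $r$ has exchange rate $O(rT^2)$. A maximally entangled state of rank $r\ge2$ attains this order for all $T\ge16$.*

The formal statement also covers small $T$. Theorem 2 has three implications.

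First, every lower bound for unentangled data with joint measurements transfers to entangled data. If accuracy $3\varepsilon$ requires $S$ unentangled examples, then accuracy $\varepsilon$ requires $\Omega(\sqrt{S/r})$ examples of rank $r$.

Second, the relevant measure of entanglement is essentially the logarithmic negativity, $2\log_2(\sqrt{c_1}+\nu)$. Suppose that a weight $\alpha\le1/2$ is spread evenly over $c_2,\dots,c_r$. The entanglement entropy is at most $1+\alpha\log_2r$, yet the exchange rate is $\Theta(\alpha rT^2)$ for $T\ge8/\alpha$. This gives a general form of the effect found for Pauli channels in Ref. [4].

Third, weak entanglement has a threshold in the query budget. It saves at most a constant factor as long as $T\le1/\nu^2$.

Our last result includes noise and compares different Schmidt ranks. Let $\Phi_r$ be the maximally entangled state on $\mathbb C^r\otimes\mathbb C^r$.

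**Theorem 3** (Exchange rate of noisy entangled data, informal). *Let $\psi=\eta\Phi_r+(1-\eta)I/r^2$, and let $s$ divide $r$. If $r/s$ and $\eta^2T$ exceed a universal constant, then*

$$\Xi_{\psi\to s}(T)=\Theta\Big(T+\frac rs\cdot\frac{\eta^2T^2}{1+(1-\eta)T}\Big).$$

*The upper bound does not need the two size conditions.*

Without noise, dividing the rank by a large constant can already square the number of examples. These losses do not compound, since removing all entanglement costs only $O(rT^2)$. With noise, the quadratic growth stops at $T\approx1/(1-\eta)$. For $\eta\le r^{-1/2}$ the saving is at most a constant factor, although the state is entangled whenever $\eta>1/(r+1)$.

*Remark.* (i) The lower bounds in Theorems 2 and 3 hold even if the learner chooses its low-rank probes adaptively and stores all outputs in a quantum memory. (ii) If the entangled learner applies one fixed measurement to each example separately, the unentangled learner can also measure separately, using $O(r^2T^2)$ examples (Corollary 2). (iii) In Ref. [2] the reference is not measured. Each input then acts as a mixture of unentangled inputs and cannot save queries. The savings found here require access to the reference.

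## DISCUSSION

For independent examples, the largest value that entangled data can have is now known up to universal constants. The resulting laws resemble two facts of quantum metrology: the quadratic gap between the standard and Heisenberg limits, and its disappearance under noise [8]. Here they hold for arbitrary nonlinear targets and arbitrarily large hypothesis classes.

The results have definite limits. The upper bounds do not cover entangled learners that choose probes adaptively or entangle different queries. They do not cover general non-Euclidean losses such as the diamond norm. The replacement learner need not be computationally efficient, and our constants are large. Finally, the tight examples are noisy channels, so the exchange rate may be smaller when the unknown process is promised to be unitary.

## METHODS

**Proof sketch.** The proof of Theorem 1 has three parts.

Part (I): A bound on $\Xi^{(2)}$ gives a linear inequality between the infidelities that the two sources produce on any pair of channels.

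Part (II): We replace examples one at a time. The examples already collected can be absorbed into the output of a new channel, so the two-channel inequality applies at every step. Two difficulties remain. Repeated examples share the same unknown channel, which we handle by an operator-valued reweighting of the hypotheses. Also, the error of each step must be small relative to the current fidelity, which we arrange by rescaling the stored examples.

Part (III): Part (II) transfers every test between two sets of channels. These tests need not be compatible, but the pretty good measurement is nearly optimal for all scalar targets at once. Random Fourier features then give Euclidean estimation.

**Intuitive explanation.** A measurement on the output and the reference can detect an event that is impossible under one channel and has probability about $1/T$ under another. An unentangled probe may see the same perturbation only against a nonzero background, with its amplitude reduced by $\sqrt r$. Detecting it then takes $rT^2$ queries. Theorems 1 and 2 show that no task in our model produces a larger gap.

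---

# Supplementary Notes

**Roadmap.** Note 1 gives preliminaries and related work. Note 2 treats the two-channel problem. Notes 3, 4 and 5 prove Theorems 1, 2 and 3.

## Supplementary Note 1: Preliminaries

### A. Notation

All spaces are finite dimensional. Channels have the fixed input $X$ and an arbitrary output, which is common to the channels of one task. All implicit constants are universal unless stated otherwise. Given two sources, we write $\rho_\theta=\mathcal E_\theta(\psi)$ and $\sigma_\theta=\mathcal E_\theta(\phi)$.

### B. Information theory

For positive semidefinite operators, let $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. For states, let $h=1-F$. We use the following standard facts [9].

**(F1)** $F$ is continuous, multiplicative under tensor products, additive under direct sums, and nondecreasing under channels. It satisfies $F(\sum_i\alpha_i,\sum_i\beta_i)\ge\sum_iF(\alpha_i,\beta_i)$. The function $\sqrt h$ is a metric on states.

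**(F2)** $F(xx^\dagger,yy^\dagger)=\|x^\dagger y\|_1$. Hence $F(u,KuK^\dagger)\ge|\mathrm{Tr}\,Ku|$, and $F(K\alpha K,K^{-1}\beta K^{-1})=F(\alpha,\beta)$ for $K>0$.

**(F3)** $F(\alpha,\beta)$ is the minimum of $\sum_x\sqrt{p_xq_x}$ over orthonormal bases, where $p,q$ are the diagonals of $\alpha,\beta$. In particular, some projector $\Pi$ satisfies $\mathrm{Tr}\,\alpha\Pi+\mathrm{Tr}\,\beta(I-\Pi)\le F(\alpha,\beta)$.

We also use the measured Le Cam divergence

$$L(\rho,\sigma)=\max_{A=A^\dagger}\Big[\mathrm{Tr}A(\rho-\sigma)-\tfrac12\mathrm{Tr}A^2(\rho+\sigma)\Big]=\sup_{A=A^\dagger}\frac{[\mathrm{Tr}A(\rho-\sigma)]^2}{2\,\mathrm{Tr}A^2(\rho+\sigma)},\tag{1}$$

with $0/0=0$. For a fixed eigenbasis of $A$, the optimal eigenvalues in the first expression are $(p_x-q_x)/(p_x+q_x)$, and the value is $\frac12\sum_x(p_x-q_x)^2/(p_x+q_x)$. Thus there is a maximizer with $\|A\|\le1$. Together with (F3), the bounds $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$ give

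$$h\le L\le2h.\tag{2}$$

By stationarity, a maximizer satisfies, for every Hermitian $B$,

$$\mathrm{Tr}B(\rho-\sigma)=\mathrm{Re}\,\mathrm{Tr}BA(\rho+\sigma),\qquad \mathrm{Tr}A(\rho-\sigma)=\mathrm{Tr}A^2(\rho+\sigma)=2L.\tag{3}$$

### C. Related work

**Entangled data.** References [1–5] concern specific learning problems, and Ref. [6] concerns one query. The query complexity of discriminating given channels is studied in Ref. [10]. Our question is how two sources compare uniformly over tasks.

**Comparison of experiments.** Blackwell's theorem and its quantum versions [11] characterize when one experiment can simulate another exactly. The large-sample comparison of Ref. [12] concerns fixed binary experiments. Two-point problems are known to determine the difficulty of estimating a *linear* functional in a convex model [13]. Theorem 1 concerns the relative difficulty under two sources, and it allows nonlinear targets and nonconvex families.

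**Techniques employed in the proof.** Replacing examples one at a time follows the tensorization argument for the "less noisy" order [14]. Lemma 2 uses an operator form of Hoeffding's projection [15]. Inequality (8) is due to Albarelli, Branford and Rubio [16], and the cosine features are those of Rahimi and Recht [17]. Unbiased simulation of entanglement is the idea behind virtual distillation [7]. The channels in Note 4 are weighted variants of the Werner–Holevo channels [18]. Note 5 uses a random-subspace argument in the style of Ref. [19].

## Supplementary Note 2: The two-channel problem

To *discriminate* two channels means to identify each with probability at least $2/3$. This is the task with targets $0,1$ and $\varepsilon=1/10$, so $\Xi^{(2)}\le\Xi$.

**Lemma 1.**

(a) If $h(\mathcal E_0(\psi),\mathcal E_1(\psi))\ge2/T$, then $T$ examples from $\psi$ discriminate the channels.

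(b) If $h(\mathcal E_0(\chi),\mathcal E_1(\chi))\le h_0$ for every permitted probe $\chi$, discrimination requires at least $1/(18h_0)$ queries. This holds even if each fresh probe is selected by measuring a quantum memory.

(c) $\Xi^{(2)}_{\psi\to\phi}(T)\ge T/36$ for all sources.

*Proof.* For (a), (F3) bounds the sum of the two errors by $(1-h)^T\le e^{-2}<1/3$.

For (b), the learner's state before a query has the form $\bigoplus_xm_x^b$ under hypothesis $b$, where $x$ names the next probe. Afterwards it is $\bigoplus_xm_x^b\otimes\mathcal E_b(\chi_x)$. By (F1), the fidelity after $S$ queries is at least $1-Sh_0$. Successful discrimination requires fidelity at most $\sqrt{8/9}<17/18$.

For (c), use two constant channels whose outputs have $h=2/T$. The case $T=1$ is immediate. ∎

**Definition.** For a positive integer $n$ and $\delta>0$, the sources satisfy $\mathrm P(n,\delta)$ if every pair of channels obeys

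$$h(\mathcal G_0(\psi),\mathcal G_1(\psi))\le n\,h(\mathcal G_0(\phi),\mathcal G_1(\phi))+\delta.$$

We abbreviate the two infidelities as $h_\psi$ and $h_\phi$.

## Supplementary Note 3: Comparison of arbitrary sources (Theorem 1)

### A. Reducing learning to two-channel discrimination

In Lemmas 2 and 3, $\Theta_0$ and $\Theta_1$ are disjoint, finite, nonempty sets indexing channels.

**Lemma 2** (One replacement). Assume $\mathrm P(n,\delta)$. Let $u_\theta\ge0$ be operators on an auxiliary system, and put

$$U_b=\sum_{\theta\in\Theta_b}u_\theta,\qquad\Psi_b=\sum_{\theta\in\Theta_b}u_\theta\otimes\rho_\theta,\qquad\Sigma_b=\sum_{\theta\in\Theta_b}u_\theta\otimes\sigma_\theta^{\otimes n}.$$

Then

$$24F(\Sigma_0,\Sigma_1)\le(23+2\delta)F(U_0,U_1)+F(\Psi_0,\Psi_1).$$

**Lemma 3** (Transfer of tests). Assume $\mathrm P(n,1/(200T))$. Suppose that a test on $T$ examples from $\psi$ decides between $\Theta_0$ and $\Theta_1$ with error at most $2/5$ for every $\theta$. Then, for all probability distributions $\mu_b$ on $\Theta_b$ and all integers $k\ge0$,

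$$F\Big(\sum_{\Theta_0}\mu_0(\theta)\sigma_\theta^{\otimes nk},\ \sum_{\Theta_1}\mu_1(\theta)\sigma_\theta^{\otimes nk}\Big)\le2e^{-k/(2400T)}.$$

**Lemma 4** (Transfer of estimators). There is a universal integer $C_0\ge1$ such that $\mathrm P(n,1/(C_0T))$ implies $\Xi_{\psi\to\phi}(T)\le C_0nT$.

**Theorem 1** (Formal statement). *For all sources $\psi,\phi$ on the same input system and all $T\ge1$,*

$$\Xi^{(2)}_{\psi\to\phi}(T)\le\Xi_{\psi\to\phi}(T)\le36\,\Xi^{(2)}_{\psi\to\phi}(2C_0T).$$

### B. Proof of Theorem 1

Put $\delta=1/(C_0T)$ and $S=\Xi^{(2)}_{\psi\to\phi}(2C_0T)$. We may assume that $S$ is finite.

Consider two channels with $h_\psi>\delta$. Modify both so that they act with probability $\delta/h_\psi$ and otherwise output an orthogonal erasure symbol. By additivity under direct sums, the infidelities become $\delta$ and $\delta h_\phi/h_\psi$.

By Lemma 1(a), $2C_0T$ examples from $\psi$ discriminate the modified pair. Hence $S$ examples from $\phi$ do so too, and Lemma 1(b) gives $\delta h_\phi/h_\psi\ge1/(18S)$. This proves $\mathrm P(\lceil18S\delta\rceil,\delta)$.

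Lemma 4 now gives $\Xi_{\psi\to\phi}(T)\le C_0T+18S$, and Lemma 1(c) gives $C_0T\le18S$. ∎

### C. Proof of Lemma 2

We first assume $\mathrm{Tr}\,U_0=\mathrm{Tr}\,U_1=1$ and prove

$$h(\Psi_0,\Psi_1)\le24\,h(\Sigma_0,\Sigma_1)+2\delta.\tag{4}$$

**Step 1: Projection onto the auxiliary system.** Let $\gamma=L(\Sigma_0,\Sigma_1)$, with maximizer $A$. On families of operators indexed by $\theta$, define the positive semidefinite form

$$\langle Y,Z\rangle=\sum_\theta\mathrm{Tr}\big[Y_\theta^\dagger Z_\theta(u_\theta\otimes\sigma_\theta^{\otimes n})\big],$$

with seminorm $\|\cdot\|_*$. Regard $A$ as a constant family, and let

$$a_\theta=\mathrm{Tr}_{\rm examples}\big[A(I\otimes\sigma_\theta^{\otimes n})\big].$$

These operators are Hermitian. The family $A-a$ is orthogonal to every family that acts only on the auxiliary system. Let $e_\theta=1$ on $\Theta_0$ and $e_\theta=-1$ on $\Theta_1$. By (3),

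$$\|a\|_*^2+\|A-a\|_*^2=2\gamma,\qquad\sum_\theta e_\theta\mathrm{Tr}\,a_\theta u_\theta=2\gamma.\tag{5}$$

**Step 2: Two new channels.** Put

$$u'_\theta=(I-\tfrac12e_\theta a_\theta)\,u_\theta\,(I-\tfrac12e_\theta a_\theta),\qquad u''_\theta=\tfrac14a_\theta u_\theta a_\theta,$$

and define the completely positive maps

$$\mathcal G_b=\sum_{\theta\in\Theta_b}u'_\theta\otimes\mathcal E_\theta+\sum_{\theta\in\Theta_{1-b}}u''_\theta\otimes\mathcal E_\theta.$$

The terms quadratic in $a_\theta$ cancel in the difference. Expanding gives

$$\mathcal G_0-\mathcal G_1=\sum_\theta\big(e_\theta u_\theta-\tfrac12(a_\theta u_\theta+u_\theta a_\theta)\big)\otimes\mathcal E_\theta,$$

$$u'_\theta+u''_\theta=\tfrac12u_\theta+\tfrac12(I-e_\theta a_\theta)u_\theta(I-e_\theta a_\theta)\ge\tfrac12u_\theta.\tag{6}$$

**Step 3: They are close under $\phi$.** Let $B$ be Hermitian on the auxiliary system and one example. Let $B_i$ be its copy acting on the $i$th example, and put $\bar B=\frac1n\sum_iB_i$ and $y_\theta=\mathrm{Tr}_{\rm example}[B(I\otimes\sigma_\theta)]$. By (3) and the orthogonality in Step 1,

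$$\mathrm{Tr}\,B(\mathcal G_0-\mathcal G_1)(\phi)=\mathrm{Tr}\,\bar B(\Sigma_0-\Sigma_1)-\mathrm{Re}\langle\bar B,a\rangle=\mathrm{Re}\langle\bar B-y,A-a\rangle.\tag{7}$$

For $i\ne j$, tracing out example $j$ shows that $\langle B_i-y,B_j-y\rangle=0$. Also $B_i-y$ is orthogonal to $y$. Using (6),

$$\|\bar B-y\|_*^2\le\frac1n\|B_1\|_*^2\le\frac2n\mathrm{Tr}\,B^2(\mathcal G_0+\mathcal G_1)(\phi).$$

Each $\mathcal G_b$ multiplies traces by a constant. Taking $B=I$ in (7) shows that the two constants are equal; call them $z$. By (6), $z\ge1/2$. By (5), $2z=2-2\gamma+\frac12\|a\|_*^2\le2$. Thus $\hat{\mathcal G}_b=\mathcal G_b/z$ are channels.

Apply Cauchy–Schwarz to (7), and use (1) and (5). This gives

$$L(\hat{\mathcal G}_0(\phi),\hat{\mathcal G}_1(\phi))\le\frac{2\gamma}{nz}\le\frac{4\gamma}n.$$

By (2) and $\mathrm P(n,\delta)$, we obtain $h(\hat{\mathcal G}_0(\psi),\hat{\mathcal G}_1(\psi))\le4\gamma+\delta$.

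**Step 4: They are close to the original mixtures.** Since $z\le1$, (F1) and (F2) give

$$F(\Psi_b,\hat{\mathcal G}_b(\psi))\ge\sum_{\Theta_b}F(u_\theta,u'_\theta)\ge1-\tfrac12\sum_{\Theta_b}e_\theta\mathrm{Tr}\,a_\theta u_\theta.$$

By (5), these two infidelities sum to at most $\gamma$. The triangle inequality yields

$$h(\Psi_0,\Psi_1)\le\big(\sqrt{2\gamma}+\sqrt{4\gamma+\delta}\big)^2\le12\gamma+2\delta.$$

Together with (2), this proves (4).

**Step 5: Rescaling.** Now let the $u_\theta$ be arbitrary. By continuity we may assume $U_0,U_1>0$. Put

$$F_0=F(U_0,U_1),\qquad G=U_0^{-1/2}\big(U_0^{1/2}U_1U_0^{1/2}\big)^{1/2}U_0^{-1/2}.$$

Then $GU_0G=U_1$, so $\mathrm{Tr}\,GU_0=\mathrm{Tr}\,G^{-1}U_1=F_0$. The operators $G^{e_\theta/2}u_\theta G^{e_\theta/2}/F_0$ therefore have the normalization required in (4). By (F2), this substitution divides both fidelities in (4) by $F_0$. Hence

$$1-\frac{F(\Psi_0,\Psi_1)}{F_0}\le24\Big(1-\frac{F(\Sigma_0,\Sigma_1)}{F_0}\Big)+2\delta,$$

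which rearranges to the claim. ∎

### D. Proof of Lemma 3

Let $\Gamma(j,k)$ be the fidelity between the two mixtures $\sum_{\Theta_b}\mu_b(\theta)\rho_\theta^{\otimes j}\otimes\sigma_\theta^{\otimes nk}$.

To bound $\Gamma(j,0)$, run the test on $m=\lfloor j/T\rfloor$ disjoint blocks. Let $w$ be the product of a factor $\sqrt{3/2}$ for each vote for $\Theta_1$ and a factor $\sqrt{2/3}$ for each vote for $\Theta_0$. The votes are independent given $\theta$. Hence $\mathbb E_0w$ and $\mathbb E_1w^{-1}$ are both at most $(24/25)^{m/2}$. Monotonicity of fidelity and Cauchy–Schwarz give

$$\Gamma(j,0)\le(24/25)^{m/2}\le2x^j,\qquad x=1-\frac1{50T}.$$

Lemma 2, with $\delta=1/(200T)$, gives

$$24\,\Gamma(j,k+1)\le(23+2\delta)\Gamma(j,k)+\Gamma(j+1,k).$$

Since $(23+2\delta+x)/24=1-1/(2400T)$, induction on $k$ yields $\Gamma(j,k)\le2x^j(1-1/(2400T))^k$. Take $j=0$. ∎

### E. Proof of Lemma 4

Suppose $Q_\psi(f,\varepsilon)\le T$, with estimator $\hat f$. Until Step 4, assume that the family is finite. Steps 1 and 2 show that $\mathrm P(n,1/(200T))$ implies $Q_\phi(f,C_1\varepsilon)\le C_1nT$ for a universal $C_1$.

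**Step 1: One measurement for all scalar targets.** Fix a prior $\pi$. Put $\zeta=1/240$, $k=\lceil2400T\ln(2/\zeta)\rceil$, $\Omega_\theta=\sigma_\theta^{\otimes nk}$ and $\Omega=\sum_\theta\pi_\theta\Omega_\theta$. Let $\hat\theta$ be the outcome of the pretty good measurement $\{\pi_\theta\Omega^{-1/2}\Omega_\theta\Omega^{-1/2}\}$, with inverses taken on the support. For every real function $g$ and every Hermitian $A$,

$$\mathbb E(g_\theta-g_{\hat\theta})^2\le2\sum_\theta\pi_\theta\mathrm{Tr}\,\Omega_\theta(A-g_\theta)^2.\tag{8}$$

This is the bound of Ref. [16]. To verify it, put $\Omega_g=\sum_\theta\pi_\theta g_\theta\Omega_\theta$. Both $\theta$ and $\hat\theta$ have law $\pi$, and

$$\mathbb E\,g_\theta g_{\hat\theta}=\|\Omega^{-1/4}\Omega_g\Omega^{-1/4}\|_2^2\ge2\mathrm{Tr}A\Omega_g-\|\Omega^{1/4}A\Omega^{1/4}\|_2^2\ge2\mathrm{Tr}A\Omega_g-\mathrm{Tr}A^2\Omega.$$

**Step 2: Random features.** Put $\ell^2=15\varepsilon^2/\zeta^3$. Draw $\omega\sim N(0,I/\ell^2)$ and a uniform phase $\varphi$, and let $g_\theta=\cos(\omega\cdot f_\theta+\varphi)$.

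Call $\theta$ *good* if $|\omega\cdot(\hat f-f_\theta)|\le\zeta$ with probability at least $3/5$ over $\hat f$. For a bad $\theta$, the event

$$\|\hat f-f_\theta\|\le\varepsilon\quad\text{and}\quad|\omega\cdot(\hat f-f_\theta)|>\zeta$$

has probability greater than $1/15$. Averaged over $\omega$, its probability is at most $\varepsilon^2/(\ell\zeta)^2=\zeta/15$. So each $\theta$ is bad with probability at most $\zeta$.

Fix $\omega,\varphi$ and a threshold $t\in[-1,1]$. Comparing $\cos(\omega\cdot\hat f+\varphi)$ with $t$ separates the good indices with $g_\theta<t-\zeta$ from those with $g_\theta>t+\zeta$, with error at most $2/5$. By Lemma 3 and (F3), a projector $\Pi_t$ on $nk$ examples from $\phi$ rejects the first set and accepts the second, with total $\pi$-weighted error at most $\zeta$. If either set is empty, take $\Pi_t\in\{0,I\}$. We can choose $\Pi_t$ piecewise constant in $t$.

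Let $A=\int_{-1}^1\Pi_t\,dt-I$. Operator convexity of the square gives

$$(A-g_\theta)^2\le2\int_{-1}^1\big(\Pi_t-\mathbf 1[t<g_\theta]\big)^2dt.$$

For good indices, thresholds within $\zeta$ of $g_\theta$ contribute at most $4\zeta$ to the sum in (8), and the other thresholds contribute at most $4\zeta$. Bad indices contribute at most $4\pi(\text{bad})$. On average over $\omega,\varphi$, the sum is thus at most $12\zeta=1/20$.

The measurement does not depend on $\omega$ or $\varphi$. Averaging (8) therefore gives

$$\mathbb E\Big[1-e^{-\|f_\theta-f_{\hat\theta}\|^2/(2\ell^2)}\Big]\le\frac1{10}.$$

It follows that $\Pr[\|f_\theta-f_{\hat\theta}\|>\ell]\le0.1/(1-e^{-1/2})<1/3$. Since $\pi$ was arbitrary, the minimax theorem provides one measurement with this guarantee for every $\theta$.

**Step 3: Improving the accuracy.** Let $K=\lceil64C_1^2\rceil$. Run $\hat f$ independently $O(\log K)$ times, and output the centre $y$ of a ball of radius $\varepsilon$ that contains a strict majority of the results, if one exists. With probability at least $1-1/(100K)$, a majority lies within $\varepsilon$ of $f_\theta$, and then $\|y-f_\theta\|\le2\varepsilon$. Define the new target

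$$\tilde f_\theta=\mathbb E_\theta\big[y\ \big|\ \|y-f_\theta\|\le2\varepsilon\big].$$

It lies within $2\varepsilon$ of $f_\theta$.

Take $K$ independent copies of $y$. With probability at least $0.99$, all lie within $2\varepsilon$ of $f_\theta$. Conditioned on this, their average has mean squared distance at most $4\varepsilon^2/K$ from $\tilde f_\theta$. By Markov's inequality, $Q_\psi(\tilde f,4\varepsilon/\sqrt K)\le C_2T$ for a universal integer $C_2$.

Choose an integer $C_0\ge C_2\max\{200,C_1\}$ and apply Steps 1 and 2 to $\tilde f$. With $C_0nT$ examples from $\phi$, we estimate $\tilde f_\theta$ within $\varepsilon/2$, and hence $f_\theta$ within $5\varepsilon/2$.

**Step 4: Infinite families.** Round the estimates to a fixed finite $\varepsilon/2$-net of the $3\varepsilon$-neighbourhood of the targets. Measurements with outcomes in this net form a compact set. For each $\theta$, success probability at least $2/3$ at accuracy $3\varepsilon$ is a closed condition. Any finitely many of these conditions can be met together, so all can. ∎

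### F. A criterion and two consequences

**Lemma 5.** Suppose that for every output system and every Hermitian $A$ with $\|A\|\le1$, there is a Hermitian $B$ such that all channels $\mathcal G$ satisfy

$$\mathrm{Tr}\,B\mathcal G(\phi)=\mathrm{Tr}A\mathcal G(\psi),\qquad\mathrm{Tr}\,B^2\mathcal G(\phi)\le\lambda_1\mathrm{Tr}A^2\mathcal G(\psi)+\lambda_2.$$

Then $h_\psi\le2(\lambda_1+\lambda_2/\delta)h_\phi+\delta$ for every pair of channels and every $\delta>0$. Consequently,

$$\Xi_{\psi\to\phi}(T)=O\big((1+\lambda_1)T+\lambda_2T^2\big).$$

*Proof.* Let $L_\psi,L_\phi$ be the two Le Cam divergences of a pair, and let $A$ be the maximizer for $L_\psi$. Inserting $B$ in (1) and using (3) gives $L_\psi^2\le(\lambda_1L_\psi+\lambda_2)L_\phi$. If $h_\psi>\delta$, divide by $L_\psi>\delta$ and use (2). The last claim follows from Lemma 4. ∎

**Corollary 1.** For fixed sources, either $\Xi_{\psi\to\phi}(T)=O(T^2)$, with a constant depending on the sources, or two channels give equal examples under $\phi$ and different examples under $\psi$.

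*Proof.* Suppose that $\mathrm{Tr}_X[(H\otimes I)\phi]=0$ implies $\mathrm{Tr}_X[(H\otimes I)\psi]=0$ for every Hermitian $H$. Then $\psi=(\mathrm{id}\otimes\Lambda)(\phi)$ for a Hermiticity-preserving linear map $\Lambda$. Apply Lemma 5 with $B=(\mathrm{id}\otimes\Lambda^\dagger)(A)$ and $(\lambda_1,\lambda_2)=(0,\|\Lambda\|_\diamond^2)$.

Otherwise, take a violating $H$ with $\|H\|\le1$. The measurement $\{(I\pm H)/2\}$ and a fair coin are the required channels. ∎

**Corollary 2.** Suppose that a task is solved to accuracy $\varepsilon$ from $T$ examples of rank at most $r$, by applying a fixed measurement $\mathcal M$ to each example and its label. Then it can be solved to accuracy $3\varepsilon$ from $O(r^2T^2)$ separately measured unentangled examples.

*Proof.* A pure state has robustness of entanglement $(\sum_j\sqrt{c_j})^2-1\le r-1$ [20]. Therefore $\psi=r\psi_+-(r-1)\psi_-$ for separable states $\psi_\pm$.

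Regard $XR$ as the input system. Let $\phi$ be the labelled ensemble of $\psi_+$ and $\psi_-$, with weights proportional to $r$ and $r-1$. Lemma 5 applies with $B=\pm(2r-1)A$ and $(\lambda_1,\lambda_2)=(0,(2r-1)^2)$. Apply its conclusion to the channels $\mathcal M\circ(\mathcal E_\theta\otimes\mathrm{id})$. Their outputs are classical, so no joint quantum measurement is needed. ∎

## Supplementary Note 4: Pure entangled data (Theorem 2)

### A. Random-phase probes

Let $|\psi\rangle=\sum_{j=1}^r\sqrt{c_j}|jj\rangle$, and take $R=\mathbb C^r$. For a strictly positive probability vector $q$, put $w_j=c_j/q_j$. Let $z_1,\dots,z_r$ be independent uniform fourth roots of unity. For a Hermitian $A$ with blocks $A_{ji}=\langle j|_RA|i\rangle_R$, define

$$|\chi_z\rangle=\sum_jz_j\sqrt{q_j}|j\rangle,\qquad B_z=\sum_{i\ne j}\bar z_iz_j\sqrt{w_iw_j}\,A_{ji}.$$

**Lemma 6.** Let $\mathcal G$ have Stinespring isometry $V$, and put $v_i=V|i\rangle$. Then

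$$\mathrm{Tr}A\mathcal G(\psi)=\sum_jc_j\mathrm{Tr}A_{jj}\mathcal G(|j\rangle\langle j|)+\mathbb E\,\mathrm{Tr}B_z\mathcal G(\chi_z),\tag{9}$$

$$\mathbb E\,\mathrm{Tr}B_z^2\mathcal G(\chi_z)\le2\sum_{i\ne j}\sum_kw_iw_jq_k\|A_{ji}v_k\|^2+\sum_jw_j\Big\|\sum_{i\ne j}\sqrt{c_i}A_{ji}v_i\Big\|^2.\tag{10}$$

*Proof.* For $i\ne j$, we have $\mathbb E[\bar z_iz_j\chi_z]=\sqrt{q_iq_j}|i\rangle\langle j|$. This gives (9).

The left side of (10) is the mean squared norm of

$$B_zV|\chi_z\rangle=\sum_{i\ne j}\sum_k\bar z_iz_jz_k\sqrt{w_iw_jq_k}\,A_{ji}v_k.$$

The exponents lie in $\{-1,0,1,2\}$, so distinct monomials are orthonormal. A monomial with $k\ne i$ comes from at most two triples, related by exchanging $j$ and $k$. These give the first term of (10). The triples with $k=i$ produce the monomials $z_j$ and give the second term. ∎

For real $t>0$, define $W_\psi(t)=\tau^{-2}$, where $\tau$ is the unique positive solution of

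$$\tau^2+\sum_{j\ge2}\min\{c_j,\tau\sqrt{c_j}\}=\frac1t.\tag{11}$$

**Theorem 2** (Formal statement). *For every pure state $\psi$ and every $T\ge1$,*

$$\tfrac1{36}W_\psi(T/8)\le\Xi_{\psi\to1}(T)\le39\,W_\psi(10C_0T).$$

*If $\psi$ is instead a finite labelled ensemble $\{p_x,\psi_x\}$ of pure states, then $\Xi_{\psi\to1}(T)=O(T+\bar\nu^2T^2)$, where $\bar\nu=\sum_xp_x\nu(\psi_x)$.*

To recover the informal statement, let $t\ge1/(\nu\sqrt{c_r})$. Then $\tau\le\sqrt{c_r}$, so (11) reads $\tau^2+\nu\tau=1/t$, and $W_\psi(t)=\Theta(t+\nu^2t^2)$. For a flat spectrum with $r\ge2$, we have $\nu^2=(r-1)^2/r$ and $\nu\sqrt{c_r}\ge1/2$.

### B. Proof of the upper bounds

**One state.** We construct an unentangled source satisfying Lemma 5 with $(\lambda_1,\lambda_2)=(4,46\nu^2)$. If $\nu=0$, use $\psi$ itself. Otherwise choose

$$q_1=\frac{c_1}2,\qquad q_j=\frac12\Big(c_j+\frac{\sqrt{c_j}}\nu\Big)\quad(j\ge2).$$

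Then $w_j\le2$ for all $j$, $\sum_{j\ge2}w_j\le2\nu^2$, and $1-c_1\le\nu^2$.

Let $\|A\|\le1$. Since $\sum_j\|A_{ji}v_k\|^2\le1$, the first term of (10) is at most

$$2\sum_iw_i\max_{j\ne i}w_j\le16\nu^2.$$

In the second term, $\|\sum_{i\ne j}\sqrt{c_i}A_{ji}v_i\|^2\le1-c_j$. Thus $j=1$ contributes at most $2\nu^2$, and the other indices together contribute at most $2\nu^2$. So (10) is at most $20\nu^2$.

For the diagonal part, write $\sqrt{c_1}A_{11}v_1=\langle1|_RAV|\psi\rangle-\sum_{i\ge2}\sqrt{c_i}A_{1i}v_i$. This gives

$$\sum_jc_j\|A_{jj}v_j\|^2\le2\,\mathrm{Tr}A^2\mathcal G(\psi)+3\nu^2.$$

Let $\phi$ prepare $|j\rangle$ with probability $c_j/2$, and a random $\chi_z$ with probability $1/2$, recording its choice. Let $B$ be $2A_{jj}$ or $2B_z$ accordingly. It is unbiased by (9), and its second moment is at most $4\,\mathrm{Tr}A^2\mathcal G(\psi)+46\nu^2$.

**Ensembles.** We may assume $\bar\nu>0$. Replace $A$ by its diagonal blocks in the label $x$, which does not increase its second moment. Sample $x$ with probability $p'_x=\frac12p_x(1+\nu(\psi_x)/\bar\nu)$. Use the construction above for $\psi_x$, and multiply the observable by $p_x/p'_x$. Lemma 5 then applies with $(\lambda_1,\lambda_2)=(8,92\bar\nu^2)$.

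**Truncation.** Put $\beta=1/(10C_0T)$, and let $\tau$ solve (11) with $1/t=\beta$. Obtain $\psi'$ by deleting all $c_j<\tau^2$ with $j\ge2$ and normalizing. The deleted weight is at most $\beta$, so $h(\psi,\psi')\le\beta$. Equation (11) also gives $\tau^2\le\beta$ and $\nu(\psi')^2\le2\beta^2/\tau^2$.

Let $\phi$ be the source constructed for $\psi'$. The triangle inequality and Lemma 5, with $\delta=\beta$, give

$$h_\psi\le2h_{\psi'}+8\beta\le384\frac{\beta}{\tau^2}h_\phi+10\beta.$$

Hence $\mathrm P(n,1/(C_0T))$ holds for an integer $n\le385\beta/\tau^2$. Lemma 4 gives $\Xi_{\psi\to\phi}(T)\le39/\tau^2$. ∎

### C. Proof of the lower bound

Let $\tau$ solve (11) with $t=T/8$. If $\tau^2\ge4/T$, Lemma 1(c) suffices. Otherwise the sum in (11) is at least $4/T$.

Put $\xi_j=\min\{1,\tau/\sqrt{c_j}\}$, $\xi_{ij}=\max\{\xi_i,\xi_j\}$ and $\varrho=\mathrm{diag}(c_1,\dots,c_r)$. For $b\in\{0,1\}$, define

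$$\mathcal E_b(\chi)=(\mathrm{Tr}\chi)\,\varrho+\sum_{\substack{i,j\le r\\ i\ne j}}(1-b\xi_{ij})\sqrt{c_ic_j}\;\chi_{ij}\,|j\rangle\langle i|.$$

These maps preserve trace. Their Choi operators are direct sums of nonnegative scalars and $2\times2$ blocks. Each block has diagonal entries $c_j,c_i$ and off-diagonal entry $(1-b\xi_{ij})\sqrt{c_ic_j}$, so it is positive semidefinite. Both maps are therefore channels.

**Entangled examples.** Project the output and the reference onto their antisymmetric subspace. Under $\mathcal E_0$ this outcome never occurs. Under $\mathcal E_1$ its probability is

$$\frac12\sum_{i\ne j}c_ic_j\xi_{ij}\ge\frac12\sum_{j\ge2}c_j\xi_j(1-c_j+c_1)\ge\frac12\sum_{j\ge2}c_j\xi_j\ge\frac2T.$$

So $T$ examples discriminate the channels.

**Unentangled examples.** Let $\chi$ be a pure input. We first show that $\mathcal E_0(\chi)\ge\varrho/2$. It suffices to show that the off-diagonal part of $(\chi_{ij})_{i,j\le r}$ is at least $-I/2$.

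Its quadratic form at a unit vector equals $|\sum_ix_i|^2-\sum_i|x_i|^2$ for numbers with $\sum_i|x_i|\le1$. Let $m=\max_i|x_i|$ and $m'=\sum_i|x_i|-m$. If $m\le1/2$, then $\sum_i|x_i|^2\le1/2$. Otherwise the form is at least $(m-m')^2-m^2-m'^2=-2mm'\ge-1/2$.

Now put $\Delta=\mathcal E_0(\chi)-\mathcal E_1(\chi)$. Since $\mathrm{Tr}A^2\varrho=\frac12\sum_{i,j}(c_i+c_j)|A_{ij}|^2$, equation (1) and Cauchy–Schwarz give

$$h\le L\le\sum_{i\ne j}\frac{2|\Delta_{ij}|^2}{c_i+c_j}\le2\sum_{i\ne j}\xi_{ij}^2\min\{c_i,c_j\}|\chi_{ij}|^2\le2\tau^2.$$

By Lemma 1(b), at least $1/(36\tau^2)$ unentangled queries are needed. ∎

## Supplementary Note 5: Noisy data and intermediate ranks (Theorem 3)

**Theorem 3** (Formal statement). *Let $r=\kappa s\ge2$ with positive integers $\kappa,s$. Let $0<\eta\le1$ and $\psi=\eta\Phi_r+(1-\eta)I/r^2$. For every $T\ge1$,*

$$\Xi_{\psi\to s}(T)=O\Big(T+\frac{\kappa\eta^2T^2}{1+(1-\eta)T}\Big).$$

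*There is a universal $\kappa_0$ such that the matching lower bound holds whenever $\kappa\ge\kappa_0$ and $T\ge(128/\eta)^2$.*

### A. Proof of the upper bound

Fix $A$ and $\mathcal G$ as in Lemma 5, and put

$$M_1=\mathrm{Tr}A^2\mathcal G(\Phi_r),\qquad M_0=\mathrm{Tr}A^2\mathcal G(I/r^2).$$

Write $\Phi_r=\Phi_s\otimes\Phi_\kappa$. Draw $U$ from a finite weighted unitary 2-design on $\mathbb C^r$, and put $A^U=(I\otimes\bar U)^\dagger A(I\otimes\bar U)$.

Consider the channel that takes a state $\chi$ on $\mathbb C^\kappa$, prepares $\Phi_s\otimes\chi$, and applies $U$ and then $\mathcal G$ to the input system. Its output includes the reference half of $\Phi_s$. A pure input to this channel is a probe of Schmidt rank $s$ for $\mathcal G$.

Apply Lemma 6 to this channel and $A^U$, with $c_j=q_j=1/\kappa$. Since $U\otimes\bar U$ fixes $\Phi_r$, the left side of (9) is $\mathrm{Tr}A\mathcal G(\Phi_r)$. Define

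$$M_U=\kappa^{-2}\sum_{i,j,k}\|A^U_{ji}v_k\|^2.$$

The diagonal part of (9) has second moment at most $\kappa M_U$. The two terms of (10) are at most $2\kappa M_U$ and $2M_1+2\kappa M_U$. These three quantities sum to at most $5\kappa M_U+2M_1$.

The quantity $M_U$ equals $\mathrm{Tr}A^2\mathcal G(\cdot)$ evaluated on the $U\otimes\bar U$ rotation of $\Phi_s\otimes I/\kappa^2$. The average of this rotated state is

$$\kappa^{-2}\Phi_r+(1-\kappa^{-2})\frac{I-\Phi_r}{r^2-1}\le\kappa^{-2}\Phi_r+\frac I{r^2}.$$

Hence $\mathbb E\,M_U\le M_1/\kappa^2+M_0$.

To estimate $\mathrm{Tr}A\mathcal G(I/r^2)$, use a uniformly random basis input and the observable $\mathrm{Tr}_RA/r$. Its second moment is at most $M_0$, by the Kadison–Schwarz inequality.

Choose the diagonal probes, the phase probes and these basis inputs with probability $1/3$ each. Multiply their observables by $3\eta$, $3\eta$ and $3(1-\eta)$. The resulting $B$ is unbiased, and

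$$\mathrm{Tr}\,B^2\mathcal G(\phi)\le3\eta^2(5\kappa M_0+7M_1)+3(1-\eta)^2M_0\le21\,\mathrm{Tr}A^2\mathcal G(\psi)+15\kappa\eta^2M_0.$$

We have $M_0\le1$ and $(1-\eta)M_0\le\mathrm{Tr}A^2\mathcal G(\psi)$. So Lemma 5 applies with $(\lambda_1,\lambda_2)=(21,15\kappa\eta^2)$. If $\eta<1$, it also applies with $(21+15\kappa\eta^2/(1-\eta),0)$. The smaller of the two resulting bounds is the claim. ∎

### B. Proof of the lower bound

**A reflection that low-rank probes barely see.** We claim that, for large even $D$, there is a Hermitian unitary $H_0$ on $\mathbb C^D\otimes\mathbb C^r$ with

$$\|(I\otimes P)H_0(I\otimes P)\|\le\beta:=C_3/\sqrt\kappa\tag{12}$$

for every rank-$s$ projector $P$, where $C_3$ is universal.

Let $H_0$ be a Haar-random conjugate of a traceless Hermitian unitary. For a fixed unit vector $v$, Lévy's lemma [19] gives $\Pr[|\langle v|H_0|v\rangle|>t]\le2e^{-cDrt^2}$, with $c>0$ universal.

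Fix a finite $\kappa^{-1/2}$-net of rank-$s$ projectors in operator norm. It does not depend on $D$. For each $P$ in it, take a $1/4$-net of the unit sphere in the range of $I\otimes P$, with at most $9^{2Ds}$ points. Let $t$ be a sufficiently large universal multiple of $\kappa^{-1/2}$. For large $D$, a union bound shows that some $H_0$ satisfies $|\langle v|H_0|v\rangle|\le t$ at all these points. The norm in (12) is then at most $2t$ on the net of projectors, and at most $2t+2\kappa^{-1/2}$ for every $P$.

Choose $\kappa_0=4C_3^2$, so that $\beta\le1/2$. Put $H=Z\otimes H_0$, where $Z$ is a Pauli matrix on one additional output qubit. Define

$$\xi=\frac{64}\eta\Big(\frac1T+\sqrt{\frac{1-\eta}T}\Big)\le1,\qquad\mathcal E_b(\Phi_r)=\frac{I+(1-b\xi)H}{2Dr}.$$

These are Choi states of channels, because they are positive and $H$ has zero partial trace over the output.

**Noisy entangled examples.** Measure $H$ on $\mathcal E_b(\psi)$. Its mean is $(1-b\xi)\eta'$, where

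$$\eta'=\eta+(1-\eta)\frac{\mathrm{Tr}[(\mathrm{Tr}_RH)^2]}{2Dr^2}\in[\eta,1].$$

The outcome $-1$ has probability $p_b=(1-\eta'+b\eta'\xi)/2$. Therefore

$$h_\psi\ge\frac{(p_1-p_0)^2}{8p_1}\ge\frac{(\eta\xi)^2}{16(1-\eta+\eta\xi)}\ge\frac2T.$$

By Lemma 1(a), $T$ examples discriminate the channels.

**Probes of rank at most $s$.** Any such pure probe is $|\chi\rangle=(I\otimes K)|\Phi_r\rangle$, where $\mathrm{Tr}K^\dagger K=r$ and $K=KP$ for a rank-$s$ projector $P$. The operator $\varrho=(I\otimes KK^\dagger)/(2Dr)$ is a state, and (12) gives

$$\mathcal E_b(\chi)\ge\varrho/2,\qquad\pm\big(\mathcal E_0(\chi)-\mathcal E_1(\chi)\big)\le\xi\beta\varrho.$$

Evaluating the Le Cam divergence in any basis yields $h\le L\le\xi^2\beta^2/2$. By Lemma 1(b), the number of queries is at least

$$\frac1{9\xi^2\beta^2}=\Omega\Big(\frac{\kappa\eta^2T^2}{1+(1-\eta)T}\Big).$$

Lemma 1(c) supplies the remaining term $\Omega(T)$. ∎
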